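# Fast Weights for the Combination Projection Method Can Be Noncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract:** The combination projection method (CPM) of He and Dong projects onto the level set of a convex combination, with positive weights, of all currently violated constraints. Its authors asked how the weights should be chosen for speed. We show that no algorithm can always come close to the best choice. For any $q\in(0,1)$ and any positive integer $p$, we construct a finite-dimensional convex quadratic feasibility problem and a starting point, both rational, with the following property. Some weights, all at least $1/80$, multiply the error by at most $q$ at every step. Yet for every computable rule whose weights stay bounded away from zero, the errors are not $p$-summable. Randomization does not help. For the relaxed method, with one nonsmooth constraint and a fixed choice of its subgradient, the same gap holds without any lower bound on the weights. For linear inequalities and weights above a fixed threshold $\beta_0\in(0,1/80]$, it is NP-hard to distinguish whether the best weights need at most $N$ or more than $2^N$ iterations. All results concern exact arithmetic.

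**Keywords:** convex feasibility problem; combination projection method; weight selection; lower bound; computability

**MSC:** 90C25; 90C60; 47J25; 03D80

## 1. Introduction

Let $\mathbb R^n$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $P_D$ for the projection onto a nonempty closed convex set $D$. Given convex functions $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$, the convex feasibility problem (CFP) asks for a point of

$$C:=\bigcap_{i=1}^m\{x\mid c_i(x)\le 0\}. \tag{1}$$

Classical methods project onto the individual sets, in turn or in parallel [1]. Surrogate constraint methods for linear inequalities [2] instead merge the violated constraints into one. He and Dong [3] developed this idea for convex functions on a Hilbert space. Their combination projection method (CPM) projects onto the level set of a convex combination of the violated constraints, and their combination relaxation projection method (CRPM) projects onto a linearization of that set. They proved weak convergence when the weights are bounded away from zero, and closed by asking how far the choice of weights can speed up the methods.

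Projection methods are known to be slow on some problems. Goffin [4] showed that the relaxation method for linear inequalities is not polynomial, and chains of quadratic inequalities are a standard source of poor error bounds [5,6]. Such examples leave open the natural hope behind the question in [3]: whenever fast weights exist, a sufficiently careful rule should achieve a comparable speed.

The purpose of this paper is to disprove this hope. We give a convex quadratic problem and a starting point for which suitable weights make the CPM converge linearly, while every computable rule with weights bounded away from zero converges sublinearly (Theorem 1). The rule may know the whole problem, toss coins, and use unlimited time. For the CRPM, one nonsmooth constraint with a fixed subgradient selection removes the restriction on the weights (Theorem 2). For linear inequalities and weights above a fixed small threshold, we prove an exponential NP-hardness gap for the best iteration count (Theorem 3).

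The closest earlier results concern other questions. Neumann [7] studied the noncomputability of fixed points and of convergence rates for nonexpansive maps. In our examples the solution is the origin, and only the fast weights are noncomputable. Chatziafratis, Roughgarden and Wang [8] showed that online gradient descent can encode computations. De Loera, Kafer and Sanità [9] showed that finding a shortest monotone path in a linear program is NP-hard, which is an analogue of Theorem 3 for pivot rules. We know of no earlier separation between the best and the computable weights of a projection method.

We borrow the planar encoding of machines from [10,11], the computability argument from [12], and the quadratic chain from [5,6]. The new ingredient is Lemma 2, in which the orthogonality of a projection turns a continuous choice of weights into a discrete choice of a machine instruction.

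## 2. Preliminaries

Recall that, for a closed convex set $D$,

$$\|P_Dx-z\|^2+\|P_Dx-x\|^2\le\|x-z\|^2,\qquad z\in D. \tag{2}$$

By a *machine* we mean a nondeterministic two-stack machine. It has finitely many states, each with at most two instructions. An instruction pushes a specified bit onto one stack or pops a specified bit from one stack, and names the next state. A pop is allowed only if that bit is on top. The stacks are infinite binary strings, initially equal to the input padded with zeros. A *run* is a sequence of allowed instructions from the initial configuration. These machines simulate nondeterministic Turing machines with polynomial overhead, by keeping the two halves of the tape on the stacks.

The next lemma is due to Kleene and, in its randomized form, to Jockusch and Soare. We include the short proof.

**Lemma 1** ([12]). *There is a machine that has an infinite run on the empty input, such that every algorithm using fair coin tosses outputs an infinite run with probability zero.*

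**Proof.** Take disjoint computably enumerable sets $U,V\subset\mathbb N$ that no computable set separates. The machine guesses bits $\chi_0,\chi_1,\dots$. After guessing $\chi_k$, it performs $k$ steps of the enumerations of $U$ and $V$. It halts if it finds $j\le k$ with $j\in U$ and $\chi_j=0$, or with $j\in V$ and $\chi_j=1$. Its infinite runs thus spell out exactly the sets separating $U$ from $V$.

Suppose an algorithm outputs such a set with positive probability. By the Lebesgue density theorem, fixing finitely many tosses raises this probability above $2/3$. Given $j$, simulate the algorithm on longer and longer strings of tosses until one value of $\chi_j$ has appeared with probability above $1/3$. This search ends. For $j\in U\cup V$ it returns the correct value, since the wrong one has probability below $1/3$. We have computed a separating set, a contradiction. □

Following [10,11], we encode a stack $\sigma_1\sigma_2\cdots$, with top bit $\sigma_1$, by $\sum_{l\ge1}2\sigma_l3^{-l}$. The two stacks become a point $z$ of $Q:=[0,1]^2$. Pushing $\sigma$ onto stack $j$ is the affine map that replaces $z_j$ by $(z_j+2\sigma)/3$, with domain $Q$. Popping $\sigma$ is the inverse map, with domain $\{z\in Q\mid 2\sigma\le 3z_j\le 2\sigma+1\}$.

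Form a directed graph as follows. Its vertices are the states, together with two vertices $e',e''$ for each instruction $e$. If $e$ leads from state $s$ to state $t$, add the arcs $s\to e'\to e''\to t$. The middle arc carries the affine map of $e$, and the other two carry the identity. Attach a rectangle $Q_s\subset Q$ to every vertex $s$: it is $Q$ for a state, the domain of $e$ for $e'$, and the image of that domain for $e''$.

Write $\hat z=(1,z_1,z_2)^\top$, and let $\hat Q$ and $\hat Q_s$ be the cones generated by the vectors $\hat z$ with $z\in Q$ and $z\in Q_s$, respectively. The map on an arc $s\to t$ acts on $\hat z$ by an invertible rational $3\times3$ matrix $M_{st}$. Let $E$ denote the $3\times 3$ identity matrix. By construction:

- **(G1)** There are no loops, and at most one arc joins any two vertices.
- **(G2)** A vertex has at most two successors. If it has two, they are not adjacent and both arcs carry $E$.
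- **(G3)** $M_{st}^{-1}\hat Q_t\subset\hat Q$ for every arc $s\to t$.

A *position* is a pair $(s,z)$ with $z\in Q_s$. A *move* leads from $(s,z)$ to a position $(t,z')$ with $s\to t$ and $\hat z'=M_{st}\hat z$. Sequences of moves from the initial position describe exactly the runs of the machine, with three moves per instruction. All positions reached in this way are rational.

## 3. The Limits of Weight Selection for the CPM and the CRPM

We first recall the two methods of [3]. At an iterate $x^k$, let $I_k:=\{i\mid c_i(x^k)>0\}$. If $I_k=\emptyset$, the method stops and we regard the sequence as constant from then on. Otherwise, choose weights $\beta_i^{(k)}>0$, $i\in I_k$, with sum $1$. All other weights are zero. Put

$$f_k:=\sum_{i\in I_k}\beta_i^{(k)}c_i,\qquad \beta^*:=\inf\{\beta_i^{(k)}\mid i\in I_k,\ k\ge0\}.$$

> **Algorithm 1 (CPM).** Set $x^{k+1}:=P_{H_k}x^k$, where $H_k:=\{x\mid f_k(x)\le0\}$.

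> **Algorithm 2 (CRPM).** Take $h_i^k\in\partial c_i(x^k)$ for $i\in I_k$, put $h^k:=\sum_{i\in I_k}\beta_i^{(k)}h_i^k$, and set
> $$x^{k+1}:=x^k-\lambda_kh^k,\qquad \lambda_k:=f_k(x^k)/\|h^k\|^2. \tag{3}$$

The two steps coincide when all violated constraints are linear. In $\mathbb R^n$, both methods converge to a point of $C$ if $C\neq\emptyset$ and $\beta^*>0$ [3]. All our examples have $C=\{0\}$. The error is then $r_k:=\|x^k\|$, and (2) gives

$$r_{k+1}\le r_k,\qquad \|x^{k+1}-x^k\|\le r_k. \tag{4}$$

**Definition 1.** A *weight rule* chooses the weights at step $k$ from the history $x^0,\dots,x^k$ and, possibly, an infinite sequence $\omega$ of fair coin tosses. It is *computable* if there is an algorithm with access to $\omega$ that, for almost every $\omega$, does the following. Given a rational history generated by the rule, it returns the next weights to any requested accuracy.

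**Remark 1.** Nothing is required at irrational histories, and there is no limit on running time. The definition covers the equal weights and the violation-proportional weights tested in [3], all computable schedules, and all algorithms that look ahead or are tailored to one problem. For a rule that ignores $\omega$, the words "almost surely" below can be deleted.

We now turn a machine into a system of linear inequalities. Let $\varepsilon>0$ be a small rational number. Define a symmetric matrix $\Gamma$, with $3\times3$ blocks indexed by the vertices, by

$$\Gamma_{ss}=E,\qquad \Gamma_{ts}=\Gamma_{st}^\top=\varepsilon M_{st}\quad\text{for each arc }s\to t,$$

and let all other blocks be zero. This is consistent by (G1), and $\Gamma$ is positive definite for small $\varepsilon$.

Every positive rational is a sum of four rational squares. Hence an $LDL^\top$ factorization gives $\Gamma=F^\top F$, where $F$ is rational and has independent columns. Appending a zero row, we may assume that the range $R$ of $F$ is a proper subspace of its ambient space $\mathbb R^\ell$. Let $F_s$ be the block of three columns belonging to $s$. For each arc put

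$$A_{st}:=F_s-\varepsilon F_tM_{st}.$$

From the definition of $\Gamma$ and (G2),

$$A_{st}^\top F_t=0,\qquad A_{st}^\top F_s=E-\varepsilon^2M_{st}^\top M_{st},\qquad A_{st}^\top F_{t'}=\varepsilon E, \tag{5}$$

where $t'$ is the other successor of $s$, if there is one. Also $A_{st}^\top F_{s'}=O(\varepsilon)$ for every $s'\ne s$.

For a vertex $s$, let $J_s$ be the set of pairs $i=(t,v)$ with $s\to t$ and $v\in\{0,1\}^2$. Thus $|J_s|\le8$. If $J_s\neq\emptyset$, define

$$w_{s,i}:=A_{st}\hat v,\qquad \bar w_s:=\frac1{|J_s|}\sum_{i\in J_s}w_{s,i},\qquad a_{s,i}:=\frac54w_{s,i}-\frac14\bar w_s.$$

Choose a rational vector $b\notin R$ with $F_s^\top b=(1/2,0,0)^\top$ for all $s$. Our linear system, in the variable $y\in\mathbb R^\ell$, is

$$\langle b,y\rangle\le0,\qquad \langle a_{s,i}-b,y\rangle\le0\quad\text{for all }s\text{ and }i\in J_s. \tag{6}$$

We also need the rational polyhedral cone

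$$K:=\Big\{\sum_sF_s\xi_s\ \Big|\ \xi_s\in\hat Q_s\Big\}=\{y\mid\langle g_l,y\rangle\le0,\ l\in L\},$$

where $\{g_l\}_{l\in L}$ is a suitable finite nonempty family of rational vectors. Note that $\langle b,y\rangle>0$ for all $y\in K\setminus\{0\}$.

A *code* of a position $(s,z)$ is a vector $y=\alpha F_s\hat z$ with $\alpha>0$. It lies in $K$ and satisfies $\alpha\le\|y\|\le\sqrt3\,\alpha$.

**Lemma 2.** *For every sufficiently small $\varepsilon$ there is $\delta\in(0,1)$ with the following properties. Let $y=\alpha F_s\hat z$ be a code of a rational position, and let $y^+$ result from one CPM step for (6).*

*(i) For every move $(s,z)\to(t,z')$, some rational weights, all at least $1/80$, give $y^+=\varepsilon\alpha F_t\hat z'$.*

*(ii) For any weights, if $y^+\in K$, then $y^+=\varepsilon\alpha F_t\hat z'$ for some move $(s,z)\to(t,z')$.*

*(iii) For any weights, $\|y^+\|\ge\delta\|y\|$.*

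**Proof.** We first find the violated constraints. We have $\langle b,y\rangle=\alpha/2$. For $v\in\{0,1\}^2$, the numbers $\langle\hat v,\hat z\rangle$ are at least $1$ and their mean is at most $2$. Hence (5) gives

$$\langle a_{s,i},y\rangle\ge\alpha\big(3/4-O(\varepsilon^2)\big),$$

while $\langle a_{s',i},y\rangle=\alpha\,O(\varepsilon)$ for $s'\ne s$. These estimates are uniform in the position. So, for small $\varepsilon$, the violated constraints are exactly those with normals $b$ and $a_{s,i}-b$, $i\in J_s$. It follows that

$$0\ne y-y^+\in W_s:=\mathbb Rb+\sum_{t:\,s\to t}\operatorname{ran}A_{st},\qquad \langle y-y^+,y^+\rangle=0. \tag{7}$$

(i) Since $z\in Q$, we can write $A_{st}\hat z=\sum_i\pi_iw_{s,i}$ with a rational probability vector $\pi$. Now $w_{s,i}=\frac45a_{s,i}+\frac15\bar w_s$, and $\bar w_s$ is also the mean of the $a_{s,i}$. Therefore

$$A_{st}\hat z=\sum_{i\in J_s}\rho_ia_{s,i},\qquad \rho_i:=\frac45\pi_i+\frac1{5|J_s|}\ge\frac1{40},\qquad \sum_i\rho_i=1.$$

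Give weight $1/2$ to $b$ and weight $\rho_i/2$ to $a_{s,i}-b$. The combined normal is $\frac12A_{st}\hat z$. By (5), the decomposition $y=\alpha A_{st}\hat z+\varepsilon\alpha F_t\hat z'$ is orthogonal, so $y^+$ is its second term.

(ii) Both $y$ and $y^+$ lie in $R$, and $b$ does not. By (7), $y-y^+=\sum_tA_{st}\eta_t$ for some $\eta_t\in\mathbb R^3$, not all zero. Thus

$$y^+=F_s\zeta+\varepsilon\sum_tF_tM_{st}\eta_t,\qquad \zeta:=\alpha\hat z-\sum_t\eta_t.$$

The columns of $F$ are independent, so $y^+\in K$ gives $\zeta\in\hat Q_s$ and $M_{st}\eta_t\in\hat Q_t$. By (G3), $\zeta$ and all the $\eta_t$ lie in $\hat Q$. By (5) and (G2), the orthogonality in (7) reads

$$\sum_t\eta_t^\top(E-\varepsilon^2M_{st}^\top M_{st})\zeta+\varepsilon^2\sum_{t\ne t'}\langle\eta_t,\eta_{t'}\rangle=0. \tag{8}$$

We have $\langle\hat v,\hat v'\rangle\ge1$ for all $v,v'\in Q$. Hence, for small $\varepsilon$, each term of (8) is nonnegative, and it is positive if both of its vectors are nonzero. Consequently $\zeta=0$ and exactly one $\eta_t$ is nonzero. That vector equals $\alpha\hat z$, and $M_{st}\hat z\in\hat Q_t$ says that the arc $s\to t$ gives a move.

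(iii) Suppose that $F_s\hat z\in W_s$. The coefficient of $b$ must vanish, so $F_s\hat z=\sum_tA_{st}\eta_t$. Comparing the coefficients of $F_t$ gives $\eta_t=0$ for every $t$, which is impossible. By compactness of $Q$, there is $\delta\in(0,1)$ with $\operatorname{dist}(y,W_s)\ge\delta\|y\|$ for all codes. Now apply (7). □

Next we add constraints that record any departure from $K$. A *guarded system* has variables $x=(y,u)$ with $u=(u_0,\dots,u_d)$. It consists of (6), the *guards*

$$\langle g_l,y\rangle-u_d\le0,\qquad l\in L, \tag{9}$$

and convex *tail constraints* that involve only $u$. We require that $u=0$ satisfies the tail constraints and that every other solution of them has $u_d<0$.

A guarded system has $C=\{0\}$. Indeed, at a feasible point $u_d\le0$, so (9) gives $y\in K$. Then $\langle b,y\rangle\le0$ gives $y=0$. Now (9) gives $u_d\ge0$, and hence $u=0$.

We always start at $x^0=(y^0,0)$, where $y^0=\alpha F_{s_0}\hat z^0$ is a code of the initial position and $\alpha$ is rational.

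**Lemma 3.** *Apply either algorithm, with any weights, to a guarded system. Exactly one of the following cases occurs.*

*(a) For an infinite sequence of moves $(s_k,z^k)\to(s_{k+1},z^{k+1})$, we have $x^k=(\varepsilon^k\alpha F_{s_k}\hat z^k,0)$. In particular, $r_{k+1}\le\sqrt3\,\varepsilon\,r_k$ for all $k$.*

*(b) There is a first $\kappa\ge1$ with $y^\kappa\notin K$. The vectors $y^0,\dots,y^{\kappa-1}$ are the codes along a sequence of $\kappa-1$ moves, and*

$$u^\kappa=0,\qquad r_\kappa\ge\delta^\kappa r_0,\qquad u_d^{\kappa+1}\ge\gamma\Big(\min_{i\in I_\kappa}\beta_i^{(\kappa)}\Big)^2r_\kappa>0. \tag{10}$$

*Here $\gamma\in(0,1]$ depends only on (6) and the vectors $g_l$.*

*Every infinite run is realized in case (a) by rational weights that are all at least $1/80$. For the machine of Lemma 1, every computable rule almost surely leads to case (b).*

**Proof.** While $y^k\in K$ and $u^k=0$, the guards and the tail constraints hold. The step is then a step for (6) and leaves $u=0$. Induction with Lemma 2 proves the dichotomy, the first two relations in (10), and the realization of infinite runs.

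At step $\kappa$, only constraints from (6) and (9) are violated, and at least one of them is a guard. Let $\beta$ be the least positive weight at this step. Then (3) gives $u_d^{\kappa+1}\ge\beta\lambda_\kappa$.

The function $\max\{\langle b,y\rangle,\max_l\langle g_l,y\rangle\}$ is continuous, positively homogeneous and positive for $y\neq0$. It is therefore at least $\gamma'\|y\|$ for some $\gamma'>0$. If $\Lambda$ bounds the norms of the normals in (6) and (9), then $\lambda_\kappa\ge\beta\gamma'r_\kappa/\Lambda^2$. This completes the proof of (10).

Finally, consider a computable rule, and suppose that case (a) occurs. Assume that we know the rational history $x^0,\dots,x^k$ and its positions. There are at most two candidates for $x^{k+1}$, and they are distinct rational vectors that we can list. By (3), approximating the weights lets us approximate $x^{k+1}$ to any accuracy, and so identify the right candidate. This gives an algorithm that outputs an infinite run for almost every $\omega$ leading to case (a). For the machine of Lemma 1, these $\omega$ form a null set. □

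We can now prove the main result.

**Theorem 1.** *Let $q\in(0,1)$ and let $p$ be a positive integer. There are convex polynomials $c_1,\dots,c_m$ of degree at most two, with rational coefficients and $C=\{0\}$, and a rational point $x^0$, such that Algorithm 1 has the following properties.*

*(i) Some sequence of rational weights with $\beta^*\ge1/80$ gives $\|x^{k+1}\|\le q\|x^k\|$ for all $k$.*

*(ii) For every computable weight rule, almost surely,*

$$\beta^*>0\quad\Longrightarrow\quad\sum_{k=0}^\infty\|x^k\|^p=\infty.$$

**Proof.** Take the machine of Lemma 1, a sufficiently small $\varepsilon\le q/\sqrt3$, and $d=p$. Use the tail constraints, numbered $0,\dots,d$,

$$u_0^2\le0,\qquad u_j^2-u_{j-1}\le0\quad(1\le j\le d). \tag{11}$$

Part (i) follows from Lemma 3. For (ii), it suffices to derive a contradiction from case (b), $\beta^*>0$ and $\sum_kr_k^d<\infty$. The last assumption gives $r_k\to0$.

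We first describe the steps. All the constraint functions vanish at $0$. If $\nabla f_k(0)\ne0$, then $f_k$ takes negative values, and the Karush–Kuhn–Tucker conditions give

$$x^{k+1}=x^k-\lambda_k\nabla f_k(x^{k+1})\quad\text{for some }\lambda_k>0.$$

If $\nabla f_k(0)=0$, the partial derivatives in $u$ show that the guards and the tail constraints $1,\dots,d$ have weight zero. Then $f_k$ is a positive multiple of $u_0^2$, and the step only replaces $u_0$ by $0$. In this case put $\lambda_k:=0$.

For $0\le j\le d$, let $\mu_j^k$ be $\lambda_k$ times the weight of tail constraint $j$. Let $\mu_{d+1}^k$ be $\lambda_k$ times the total weight of the guards. Then

$$u_j^{k+1}-u_j^k=\mu_{j+1}^k-2\mu_j^ku_j^{k+1} \tag{12}$$

holds for $1\le j\le d$. It also holds for $j=0$ when $\lambda_k>0$.

For $j=d$, (12) gives $u_d^{k+1}\ge u_d^k/(1+2\mu_d^k)$. By (10), $u_d^k>0$ for all $k>\kappa$, so the method never stops. Since $u_d^k\to0$, we must have $\sum_k\mu_d^k=\infty$.

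We claim that

$$\sum_kr_k^{d-j}\mu_j^k=\infty,\qquad j=d,d-1,\dots,1. \tag{13}$$

The case $j=d$ has just been proved. For $1\le j<d$, (4) and (12) give

$$r_k^{d-j-1}\mu_{j+1}^k\le r_k^{d-j-1}(u_j^{k+1}-u_j^k)+2r_k^{d-j}\mu_j^k.$$

The factors $r_k^{d-j-1}$ are nonnegative and nonincreasing, $u_j^0=0$, and $|u_j^k|\le r_0$. By summation by parts, the partial sums of the first term on the right are at most $r_0^{d-j}$. Thus (13) for $j+1$ implies (13) for $j$.

On the other hand, if $\mu_1^k>0$, then $\mu_0^k\le\lambda_k\le\mu_1^k/\beta^*$. Using (12) with $j=0$ and (4), we get

$$\mu_1^k\Big(1-\frac{2r_k}{\beta^*}\Big)\le u_0^{k+1}-u_0^k\le r_k.$$

Hence $\mu_1^k\le2r_k$ for all large $k$. Therefore $\sum_kr_k^{d-1}\mu_1^k<\infty$, which contradicts (13) for $j=1$. □

**Remark 2.** The slow sequences in Theorem 1 do converge, by [3], but their errors are not $O(k^{-\tau})$ for any $\tau>1/p$. The conclusion is necessarily asymptotic, because a rule can store any finite part of a fast sequence of weights.

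**Remark 3.** Degree two is the least possible in Theorem 1, and no such example can satisfy Slater's condition. Indeed, for linear constraints [13] or under Slater's condition, an error bound $\operatorname{dist}(x,C)\le B\max_ic_i(x)$ holds at the infeasible points of a ball containing the iterates. Let $\Lambda$ be a common Lipschitz constant of the $c_i$ on that ball. Then

$$\beta^*\operatorname{dist}(x^k,C)/B\le f_k(x^k)\le\Lambda\|x^{k+1}-x^k\|.$$

By (2), all weights with $\beta^*>0$ then give linear convergence.

For Algorithm 2, a nonsmooth tail makes the hypothesis $\beta^*>0$ unnecessary. The next theorem therefore also covers weights proportional to the violations.

**Theorem 2.** *Let $q\in(0,1)$ and let $p$ be a positive integer. There is a CFP with $C=\{0\}$, consisting of rational linear inequalities and the constraint*

$$|u_0|+u_1^{2p}\le0, \tag{14}$$

*and there is a rational point $x^0$, with the following properties. Run Algorithm 2 using $1$ as the subgradient of $|u_0|$ at $u_0=0$. Then:*

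*(i) Some sequence of rational weights with $\beta^*\ge1/80$ gives $\|x^{k+1}\|\le q\|x^k\|$ for all $k$.*

*(ii) For every computable weight rule, $\sum_k\|x^k\|^p=\infty$ almost surely.*

**Proof.** Take the same machine and $\varepsilon$ as in Theorem 1, with $d=1$ and the tail (14). Choose $\alpha$ so that $r_0\le1/(4p)$. By Lemma 3, we need only prove divergence of the series in case (b).

Let $\mu^k$ be $\lambda_k$ times the weight of (14). No other constraint involves $u_0$, and the $u_0$-component of the chosen subgradient is $\pm1$. So $\mu^k=|u_0^{k+1}-u_0^k|\le r_k$. The guards can only increase $u_1$. Thus, whenever $u_1^k>0$,

$$u_1^{k+1}\ge u_1^k-2p\,\mu^k(u_1^k)^{2p-1}\ge u_1^k\,(1-2p\,r_k^p).$$

Each factor $1-2p\,r_k^p$ is at least $1/2$, and $u_1^{\kappa+1}>0$ by (10). If $\sum_kr_k^p$ were finite, the product of these factors would be positive. Then $u_1^k$ would stay bounded away from zero while $r_k\to0$, which is impossible. □

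## 4. Results for Linear Inequalities

For linear inequalities, the setting of Example 1 in [3], the two algorithms coincide. By Remark 3, they converge linearly whenever $\beta^*>0$. Even so, the best number of iterations is hard to estimate.

**Theorem 3.** *Fix a rational $\beta_0\in(0,1/80]$. Given homogeneous linear inequalities with $C=\{0\}$, a rational point $x^0\neq0$, and an integer $N$ in unary, it is NP-hard to distinguish between the following cases:*

*(i) some weights with $\beta^*\ge\beta_0$ give $\|x^N\|\le2^{-N}\|x^0\|$;*

*(ii) all weights with $\beta^*\ge\beta_0$ give $\|x^k\|>2^{-N}\|x^0\|$ for every $k\le2^N$.*

*This holds even when the coefficients of the inequalities lie in a finite set of rationals that depends only on $\beta_0$.*

**Proof.** Fix a machine that reads a Boolean formula, guesses an assignment, and checks it. The machine loops forever if the assignment satisfies the formula, and halts otherwise. Fix a sufficiently small $\varepsilon\le1/(2\sqrt3)$ and take $\alpha=1$. The system (6), the vectors $g_l$, and the constants $\gamma,\delta$ do not depend on the formula.

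Given a formula, compute a number $T$, polynomial in its length, that bounds the number of moves if the formula is unsatisfiable. Choose $N=O(T)$ with

$$2^{2-N}<\gamma\beta_0^2\delta^{T+1}. \tag{15}$$

Put $d:=2N$ and $\theta:=\beta_0/2$, and use the tail constraints

$$\theta u_0\le0,\qquad \theta u_j-u_{j-1}\le0\quad(1\le j\le d).$$

They imply $u_j\le0$ for all $j$, and $u_d=0$ then forces $u=0$. So they define a guarded system. The system and $x^0$ can be written down in polynomial time, and the coefficients of the system lie in a fixed finite set.

If the formula is satisfiable, there is an infinite run, and Lemma 3 gives (i).

Now let the formula be unsatisfiable, and take any weights with $\beta^*\ge\beta_0$. Case (b) of Lemma 3 occurs with $\kappa\le T+1$. Put $k^*:=2^N$. By (4), it suffices to exclude $r_{k^*}\le2^{-N}r_0$, so assume this inequality. By (10) and (15), $k^*>\kappa$.

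Define $\mu_0^k,\dots,\mu_{d+1}^k$ as in the proof of Theorem 1, with $\lambda_k$ from (3), and set them to zero if the method has stopped. Then

$$u_j^{k+1}-u_j^k=\mu_{j+1}^k-\theta\mu_j^k,\qquad 0\le j\le d. \tag{16}$$

If $\mu_1^k>0$, then $\theta\mu_0^k\le\theta\mu_1^k/\beta_0=\mu_1^k/2$. So (4) and (16) with $j=0$ give $\mu_1^k\le2r_0$ for every $k$.

Let $S_j:=\sum_{k<k^*}\mu_j^k$. Then $S_1\le2^{N+1}r_0$, and summing (16) gives $S_{j+1}=u_j^{k^*}+\theta S_j$. Since $\theta\le1/2$,

$$S_{d+1}=\sum_{j=1}^d\theta^{d-j}u_j^{k^*}+\theta^dS_1\le2\cdot2^{-N}r_0+4^{-N}2^{N+1}r_0=2^{2-N}r_0.$$

At step $\kappa$ we have $u^\kappa=0$, so no tail constraint is violated. Hence (10) and (16) give

$$S_{d+1}\ge\mu_{d+1}^\kappa=u_d^{\kappa+1}\ge\gamma\beta_0^2\delta^{T+1}r_0.$$

The last two estimates contradict (15). Therefore (ii) holds. □

## 5. Conclusions

The choice of weights can change the convergence of the CPM from slower than a prescribed power of $1/k$ to linear with a prescribed ratio. Within the class of weights covered by the convergence theorem of [3], this gain can be out of reach of every algorithm, even for convex quadratic constraints with rational data. A computable rule in that class can therefore be nearly optimal on every instance only if the family of problems is restricted.

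Our examples are worst-case constructions. They use exact arithmetic, a specified starting point, and the requirement in [3] that every violated constraint receive a positive weight. We do not know whether a similar gap can persist under small perturbations of the iterates.
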